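\documentclass{article}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fin}{~\vrule height7pt width7pt depth0pt}
\newcommand{\br}{\,|\,}

\title{The longest runs of the mechanical algorithm \\
for the transportation problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximal number $Z(m,n)$ of cycles of H\'enon's algorithm on an $m\times n$ transportation problem. As in the original definition, zero weights are allowed and ties may be resolved arbitrarily. We show that the upper bound which H\'enon tabulated by computer is attained for all $m$ and $n$. It lies within a polynomial factor of $\binom{m+n}{m}^{1/2}$. For fixed $m\ge3$ it is asymptotic to $2n^h/h!$ if $m=2h$, and to $2(n/2)^h/h!$ if $m=2h-1$. For three and four rows, these asymptotic values are also reached without ties. Finally, when each row has its own stop and one stop is lowered per cycle, we give problems on which every schedule is exponentially long.
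\end{abstract}

\tableofcontents

\section{Introduction}

We study here the worst case of the algorithm which H\'enon \cite{Hen} derived from a mechanical model of the transportation problem. It is essentially the parametric network simplex algorithm \cite{AMO}, a tree version of the successive shortest path method.

The Appendix of \cite{Hen} gives two upper bounds on the maximal number $Z(m,n)$ of cycles, or pivots. The first is $\binom{m+n}{m}-1$. The second, $Z'_{\rm sup}(m,n)$, is much smaller, but is evaluated only in a table for $m,n\le10$. A square example with $3\cdot2^{n-1}-2$ cycles is also stated, and no lower bound is given for $m\ne n$. Exponential examples for shortest path methods go back to Zadeh \cite{Zad}, who doubles the number of augmentations by adding two nodes. The later examples of \cite{BCMRR,DS} use the same doubling. These works do not determine how the worst case depends on the shape of the problem.

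We prove that $Z(m,n)=Z'_{\rm sup}(m,n)$ always, and we evaluate this number asymptotically. The runs which attain it use zero weights and ties. For $m=3$ and $m=4$ we construct problems without ties which need $(1-o(1))Z(m,n)$ cycles; for $m\ge5$ we do not know whether this is possible.

Section~\ref{s:problem} recalls the algorithm and the bound. The exact result is proved in Section~\ref{s:exact}, and the estimates in Section~\ref{s:size}. Section~\ref{s:generic} treats problems without ties. In Section~\ref{s:stops} we show that dropping the rows one by one, as recommended in \cite{Hen}, can take exponential time even in the best order. Section~\ref{s:comments} contains some remarks.

\section{The problem}
\label{s:problem}

\subsection{Algorithm}

The data are weights $a_i\ge0$ for $m$ \emph{rows} and $b_j\ge0$ for $n$ \emph{columns}, with equal sums, and real numbers $c_{ij}$, called \emph{studs}. One seeks $f_{ij}\ge0$ with row sums $a_i$ and column sums $b_j$, maximizing $\sum c_{ij}f_{ij}$.

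Rows and columns, collectively \emph{rods}, have heights $\alpha_i$ and $\beta_j$. We put $\gamma_{ij}=\alpha_i-\beta_j-c_{ij}$. The rods are divided between a \emph{moving tree}, rooted at a stop $Q$, and a \emph{fixed tree}, rooted at a stop $P$. Each edge carries a \emph{force}. Initially row $i$ is joined to $Q$ with force $a_i$, at a height $c_{\rm sup}>\max c_{ij}$, and column $j$ is joined to $P$ with force $b_j$, at height $0$. A \emph{cycle} has three steps.

\begin{enumerate}
\item Lower the moving tree by the least $\gamma_{ij}$ between a moving row and a fixed column. Join a pair attaining this minimum by an edge of force $0$.
\item Number the edges of the path from $Q$ to $P$, starting from $1$. Let $\lambda$ be the least force on an odd edge. Subtract $\lambda$ on the odd edges and add it on the even ones.
\item Delete an odd edge whose force is now $0$.
\end{enumerate}

The run ends when one tree is reduced to its root. At all times $\gamma_{ij}\ge0$, with equality on the edges, and the forces at each rod are nonnegative and add up to its weight \cite[Section~6]{Hen}. The number $Z(m,n)$ is the maximum of the number of cycles, over all data and all choices in steps 1 and 3.

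\subsection{Words}

Write $R$ for a row and $C$ for a column. List the moving tree level by level, away from $Q$. Then write a bar, and list the fixed tree level by level, towards $P$. At the start of a cycle this list begins with $R$ and ends with $C$, and we erase these two letters. What remains is a \emph{word} $w=u\br z$, with one bar,
\[
r=m-1 \mbox{ letters } R, \qquad s=n-1 \mbox{ letters } C.
\]
We call $u$ its left part and $z$ its right part. They record the sizes of the levels of the two trees, called \emph{signatures} in \cite{Hen}.

Order the letters by $R<|<C$, and write $u\prec u'$ if $u|$ precedes $u'|$ lexicographically. With a tilde denoting reversal, define
\begin{equation}
u\br z<u'\br z' \quad\Longleftrightarrow\quad u\prec u' \ \mbox{ and }\ \tilde z'\prec\tilde z .
\end{equation}
A \emph{chain} is an increasing sequence of words. In this notation, $Z'_{\rm sup}(m,n)$ is the number of words in a longest chain.

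In a cycle, one tree captures a branch of the other. In the tree which loses the branch, the first level to change is odd and becomes smaller. In the other tree, the first level to change is even and becomes larger. So the words at the starts of successive cycles form a chain. This is H\'enon's proof that $Z\le Z'_{\rm sup}$.

\section{The bound is attained}
\label{s:exact}

A chain need not come from a run, since a word does not determine the trees and a cycle changes only two edges. We show that a \emph{longest} chain always does.

Consider the following two \emph{moves}, where $v'$ is any rearrangement of $v$:
\[
{\rm (I)}\quad u\br vCz\ \to\ uCv'\br z, \qquad\qquad
{\rm (II)}\quad uRv\br z\ \to\ u\br v'Rz .
\]
Both increase the word. We will use two symmetries, each of which reverses the order: reading words backwards, and exchanging $R$ with $C$ (and $r$ with $s$).

\begin{lemma}
\label{l:moves}
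Consecutive words of a longest chain differ by a move.
\end{lemma}
Proof: let them be $w<w'$. Write $w=uxvyz$ and $w'=ux'v'y'z$, where $x<x'$ are the first letters which differ and $y>y'$ the last. Neither $u$ nor $z$ contains the bar.

Suppose that $(x,x')=(R,C)$. If $y=C$, apply move (II) to $w$ at the letter $x$. The result has left part $u$ and still ends with $yz$, so it is less than $w'$. If $y$ is the bar, then $y'=R$, and we undo a move (I) in $w'$ at the letter $x'$. The result has left part $u$ and still ends with $y'z$, so it is greater than $w$. In both cases a word can be inserted in the chain, which is impossible.

By reversal, $(y,y')=(C,R)$ is also impossible. Thus one of $x,x'$ is the bar, and so is one of $y,y'$. Each word has a single bar, so $(x,y)$ and $(x',y')$ are either $(|,C)$ and $(C,|)$, or $(R,|)$ and $(|,R)$.\fin

\begin{lemma}
\label{l:sorted}
In every move of a longest chain, $v=C^kR^l$ and $v'=R^lC^k$ for some $k,l\ge0$. In a move {\rm (I)}, $l=0$ implies $k=0$. In a move {\rm (II)}, $k=0$ implies $l=0$.
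\end{lemma}
Proof: the exchange of letters turns (II) into (I), and reversal interchanges the roles of $v$ and $v'$. It is therefore enough to study $v$ in a move
\[
w_1=u\br vCz\ \to\ w_2=uCv'\br z .
\]
Let $v$ contain $k$ letters $C$ and $l$ letters $R$. If $l=0$ and $k>0$, the word $uC\br C^kz$ could be inserted. This proves the assertion about $l=0$.

Suppose now that $v\ne C^kR^l$, so that $k,l\ge1$. A longest chain starts with $R^r\br C^s$, which is less than every other word. Hence $w_1$ has a predecessor $w_0$. Put
\[
\hat w=u\br C^kR^lCz .
\]
Then $w_0<\hat w<w_2$, so we obtain another longest chain on replacing $w_1$ by $\hat w$. By Lemma~\ref{l:moves}, both $w_1$ and $\hat w$ result from $w_0$ by a move. They have the same left part, so the moves have the same type. The result of a move (I) on $w_0$ is determined by its left part, so this type is (II). Therefore
\[
w_0=uRy\br z_0, \qquad \hat w=u\br \hat yRz_0,
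\]
where $\hat y$ is a rearrangement of $y$. The string $y$ contains both letters, because $w_1\ne\hat w$. Comparing the two expressions for $\hat w$, we have two cases.

(i) $\hat yR$ is a prefix of $C^kR^l$. Then $\hat y=C^kR^{l'}$ with $l'\ge1$, and
\[
w_0\ <\ uRC^k\br R^{l'}z_0\ <\ \hat w .
\]
The first inequality holds because $y\prec C^k$. The second is a move (II).

(ii) $C^kR^lC$ is a prefix of $\hat y$. Then $z=z_1Rz_0$ for some $z_1$. If $y$ has $p$ letters $R$ and $q$ letters $C$, we have
\[
w_0\ <\ u\br R^pC^qRz_0\ <\ uCR^p\br C^{q-1}Rz_0\ <\ uCv'\br z_1Rz_0=w_2 .
\]
The first two inequalities are moves. In the third, $R^p\prec v'$ because $v'$ contains a $C$ and at most $p$ letters $R$. Also $\tilde z_1\prec C^{q-1}$, because $z_1$ has only $q-1-k$ letters $C$.

In both cases we have found a longer chain, a contradiction.\fin

\begin{theorem}
\label{th:exact}
$Z(m,n)=Z'_{\rm sup}(m,n)$ for all $m,n\ge1$. The maximum is attained, with a suitable resolution of ties, when all $a_i$, $b_j$, $c_{ij}$ are zero.
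\end{theorem}
Proof: for these data all forces vanish, and all $\gamma_{ij}$ vanish after the first descent. Any moving row may thus be joined to any fixed column, and any odd edge may be deleted.

Call a tree \emph{regular} if the nodes of each level have a common parent. We follow a longest chain while keeping both trees regular. The initial trees are regular and give the word $R^r\br C^s$.

Suppose that the next move is $u\br C^kR^lCz\to uCR^lC^k\br z$. If $l\ge1$, the $l$ rows form a whole level of the fixed tree, and the $k$ columns are the only nodes below it. Let $B$ be the parent of these rows. If $l=0$, then $k=0$, and we let $B$ be any column of the deepest level. In the moving tree, let $A$ be a row of the deepest level if this level consists of rows, and the parent of this level otherwise.

Join $A$ to $B$. The new edge is even, so the edge from $B$ to its former parent is odd, and we delete it. The branch headed by $B$ passes unchanged to the moving tree. Both trees remain regular, and the new word is the required one. The run has not ended, since the last column, erased from the word, is still in the fixed tree. Move (II) is obtained by exchanging rows with columns and $Q$ with $P$.

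Every word of the chain is thus the start of a cycle.\fin

\medskip
Notes: (i) For $m=2$, $n=3$, a longest chain is
\[
R\br CC,\quad RC\br C,\quad RCC\br ,\quad \br CCR,\quad C\br CR,\quad CC\br R .
\]

(ii) In the run just constructed, some row stays joined to $Q$ and some column stays joined to $P$ until the last cycle. Give these two rods the weight $1$. The run remains legal, and no weight is transported before the last cycle. Stopping as soon as a solution is available would therefore not reduce $Z$.

\section{Size of the bound}
\label{s:size}

\subsection{Arbitrary shape}

The left parts in a chain are all different, and so are the right parts. Sorting the words by the numbers $p$ and $q$ of letters $R$ and $C$ in the left part, we obtain
\begin{equation}
Z(m,n)\le\sum_{p=0}^r\sum_{q=0}^s\min\left\{\binom{p+q}{p},\binom{r-p+s-q}{r-p}\right\}.
\label{upper}
\end{equation}
For $(m,n)=(3,10)$ and $(4,10)$ this gives $50$ and $96$; the table in \cite{Hen} has $50$ and $94$.

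\begin{theorem}
\label{th:root}
Let $N=\binom{m+n-2}{m-1}$. Then
\[
(m+n)^{-3/2}\sqrt N\ \le\ Z(m,n)\ \le\ mn\sqrt N .
\]
\end{theorem}
Proof: the sum (\ref{upper}) has $mn$ terms. In each, the product of the two binomial coefficients is at most $N$. This gives the upper bound.

Each term is also the length of a chain, formed by sorting the possible left parts and right parts and pairing them in order. Take $p=\lfloor r/2\rfloor$ and $q=\lfloor s/2\rfloor$. Theorem~\ref{th:exact} gives $Z\ge\binom{p+q}{p}$. By Vandermonde's identity and the log-concavity of the binomial coefficients,
\[
N\le(m+n)^2\binom{2p+2q}{2p}\le(m+n)^2(2p+1)\binom{p+q}{p}^2 ,
\]
and $2p+1\le m$.\fin

\subsection{Fixed number of rows}

\begin{theorem}
\label{th:fixed}
For fixed $h\ge2$ and $n\to\infty$,
\[
Z(2h-1,n)=\frac{2}{h!}\left(\frac n2\right)^h+O(n^{h-1}), \qquad
Z(2h,n)=\frac{2}{h!}\,n^h-\Theta(n^{h-1/h}).
\]
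\end{theorem}
Proof: (i) \emph{Upper bounds.} In (\ref{upper}), the terms with $\min(p,r-p)\le h-2$ contribute $O(n^{h-1})$. For $m=2h-1$ there remains $p=h-1$, which contributes
\[
\sum_{q=0}^s\binom{\min(q,s-q)+h-1}{h-1}=\frac{2}{h!}\left(\frac n2\right)^h+O(n^{h-1}).
\]
For $m=2h$ there remain $p=h-1$ and $p=h$. Each contributes
\[
\sum_{q=0}^s\min\left\{\binom{q+h}{h},\binom{s-q+h-1}{h-1}\right\}.
\]
The second entries add up to $n^h/h!+O(n^{h-1})$. For $q\le n^{1-1/h}$, the second entry is $(1+o(1))n^{h-1}/(h-1)!$, while the first is at most $(1+o(1))n^{h-1}/h!$. Taking the minimum therefore saves $\Omega(n^{h-1/h})$.

(ii) \emph{A family of chains.} Let $u_1\prec u_2\prec\cdots$ be strings which end with $R$ and have equally many letters $R$. Let $z_1,z_2,\ldots$ begin with $R$, contain the remaining number of letters $R$, and satisfy $\tilde z_1\succ\tilde z_2\succ\cdots$. No $u_i$ is a prefix of another, and no $z_i$ is a suffix of another. Hence the words
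\begin{equation}
u_iC^a\br C^bz_i ,
\label{family}
\end{equation}
ordered by $i$ and then by $a$, form a chain. If $u_i$ and $z_i$ together have $d\le s$ letters $C$, the index $i$ contributes $s+1-d$ words.

There are $\binom{q+h-2}{h-2}$ strings with $h-1$ letters $R$ and $q$ letters $C$ which end with $R$, and as many which begin with $R$. We will use the identity
\begin{equation}
\sum_{q=0}^{g}(g+1-q)\binom{q+h-2}{h-2}=\binom{g+h}{h}.
\label{ident}
\end{equation}

(iii) \emph{Lower bound for $m=2h-1$.} Put $\sigma=\lfloor s/2\rfloor$. On each side take all admissible strings with $h-1$ letters $R$ and at most $\sigma$ letters $C$. The length of the chain is
\[
\sum_{q=0}^{\sigma}(s+1-2q)\binom{q+h-2}{h-2}\ \ge\ 2\binom{\sigma+h-1}{h},
\]
by (\ref{ident}) with $g=\sigma-1$. Now apply Theorem~\ref{th:exact}.

(iv) \emph{Lower bound for $m=2h$.} Put $k=\lceil hn^{1-1/h}\rceil$ and $g=s-2k-1$, which is positive for large $n$. For the $z_i$ take all strings $z'C^{k+1}$, where $z'$ begins with $R$ and has $h-1$ letters $R$ and at most $g$ letters $C$. Their number is at most $n^{h-1}$. For the $u_i$ take equally many strings ending with $R$, with $h$ letters $R$ and at most $k$ letters $C$. This is possible because $\binom{k+h}{h}\ge(k/h)^h\ge n^{h-1}$. By (\ref{ident}), the chain (\ref{family}) has at least $\binom{g+h}{h}$ words.

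The reversed words form a second chain. Every word of the first has an $R$ before the bar among its first $k+1$ letters, and ends with $C^{k+1}$. It is therefore less than every word of the second. Joining the two chains and applying Theorem~\ref{th:exact}, we obtain $Z\ge2\binom{g+h}{h}=2n^h/h!-O(n^{h-1/h})$.\fin

\section{Problems without ties}
\label{s:generic}

Call a problem \emph{generic} if it satisfies Assumptions 1 and 2 of \cite{Hen}. That is, no alternating sum of studs around a cycle of the bipartite graph vanishes, and a set of rows has the same weight as a set of columns only if both are empty or both are complete. The algorithm then meets no tie before its last cycle.

\subsection{Potential energy}

Let $\zeta$ be the height of $Q$. We denote by $E(\zeta)$ the minimum of the energy $\sum a_i\alpha_i-\sum b_j\beta_j$ under the constraints
\[
\gamma_{ij}\ge0,\qquad \alpha_i\ge\zeta,\qquad \beta_j\le0 .
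\]
An \emph{equilibrium} consists of such heights together with nonnegative forces, which add up to the weight of each rod and act only where a constraint is tight. The algorithm is always in equilibrium.

For any admissible heights, and any nonnegative forces adding up to the weights,
\begin{equation}
\sum a_i\alpha_i-\sum b_j\beta_j\ \ge\ \sum c_{ij}f_{ij}+F\zeta ,
\label{dual}
\end{equation}
where $f_{ij}$ are the forces between rods and $F$ is the total force on $Q$. Equality holds in an equilibrium. Thus $E$ is the maximum of the right-hand side over the forces. It is convex and piecewise linear, and in an equilibrium $F$ is a subgradient of $E$. A change of slope of $E$ will be called a \emph{corner}.

\begin{lemma}
\label{l:corners}
If $E$ has $M$ corners, every run has at least $M$ cycles. If the weights are positive, the same holds for all sufficiently close problems, and in particular for some generic one.
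\end{lemma}
Proof: the forces are constant during a descent, so $E$ is linear there. The first linear piece extends to $+\infty$. At the end $F=0$, since the total forces on $P$ and $Q$ are always equal; so $E$ is constant below the final height. Every corner is therefore the end of a descent.

Surround the corners by disjoint intervals. At the midpoint of each, $E$ lies strictly below the chord. This persists under small changes of the data, because $E(\zeta)$ depends continuously on them.\fin

\medskip
We call a column \emph{idle} if its studs are so negative that no row reaches them in the range of heights considered. Idle columns stay against $P$. They serve to balance the total weights and to complete the number of columns.

\subsection{A zigzag machine}
\label{s:zigzag}

The following auxiliary example is a $t$-fold version of Zadeh's doubling \cite{Zad}. The nesting of zigzags is also familiar from deformed products of polytopes \cite{AZ}.

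Let $h\ge1$, $t\ge2$ be integers, and put $e_l=t^{h-l}$ and $D=2t^h$. There are rows $V_0$ and $U_l,V_l$ for $1\le l<h$, and columns $B_{l,j}$ for $1\le l\le h$, $0\le j\le t$. We let $U_0$ stand for $P$. The column $B_{l,j}$ has the stud $0$ for $U_{l-1}$ and $-2je_l$ for $V_{l-1}$. If $l<h$, it also has the stud $-je_l$ for $V_l$ when $j$ is even, and $-(j-1)e_l$ for $U_l$ when $j$ is odd. All other studs are $-2D$. The weights are distinct powers of two, decreasing along the list
\begin{equation}
V_0;\ B_{1,0},\ldots,B_{1,t};\ U_1,V_1;\ B_{2,0},\ldots,B_{2,t};\ U_2,V_2;\ \ldots
\label{list}
\end{equation}
One idle column balances them.

For $-D\le\zeta\le0$, put $x_0=-\zeta/2$, and let $x_l\in[0,e_l]$ be the distance from $x_{l-1}$ to the nearest even multiple of $e_l$. We assign the heights
\begin{equation}
U_l:\ \frac\zeta2+x_l,\qquad V_l:\ \frac\zeta2-x_l,\qquad
B_{l,j}:\ \frac\zeta2+je_l-|x_{l-1}-je_l| .
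\label{heights}
\end{equation}
Using the name of a rod for its height, we have $U_0=0$, $V_0=\zeta$, and
\begin{gather*}
B_{l,j}=\min(U_{l-1},\,V_{l-1}+2je_l),\\
V_l=\max_{j\ {\rm even}}(B_{l,j}-je_l),\qquad
U_l=\max_{j\ {\rm odd}}(B_{l,j}-(j-1)e_l).
\end{gather*}
The last relation holds because the nearest odd multiple of $e_l$ is at distance $e_l-x_l$ from $x_{l-1}$. All heights lie in $[\zeta,0]$, since $x_l\le x_0$. Hence all constraints hold, and each rod in (\ref{list}) touches a stop or an earlier rod. Choose one such support for each rod. Going backwards through the list, let each rod transmit to its support its weight minus the forces it has received. By induction this force is positive and at most the weight of the rod, because each rod outweighs all later ones together. So (\ref{heights}) is an equilibrium.

Let $x_0$ be an integer with $0<x_0<t^h$. Either some $x_l$ with $l<h$ changes slope there, or $x_{h-1}$ passes through an integer $j$ and then $B_{h,j}$ changes slope. Each height has slope $0$ or $1$ as a function of $\zeta$. The slope of $E$ thus changes by a nonempty signed sum of distinct powers of two, which is not zero. Hence \emph{$E$ has at least $t^h-1$ corners in $(-D,0)$}.

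\subsection{Three and four rows}

Theorem~\ref{th:fixed} gives $Z(3,n)\sim n^2/4$ and $Z(4,n)\sim n^2$. The zigzag with $h=2$ reaches the first value: half of the columns produce an oscillation, and the other half change hands at each swing. To reach the second value, we make almost every column do both jobs in turn.

\begin{theorem}
\label{th:generic}
There are generic $3\times n$ problems which need $n^2/4-O(n)$ cycles, and generic $4\times n$ problems which need $n^2-O(n^{5/3})$ cycles.
\end{theorem}
Proof: for three rows, apply Lemma~\ref{l:corners} to the zigzag with $h=2$ and $t=\lfloor(n-3)/2\rfloor$.

For four rows $S,X,Y_0,Y_1$, we treat $P$ as a fifth row with $\alpha_P=0$, and call these five objects \emph{holders}. A column will have studs for only some holders, and its height is the least $\alpha_i-c_{ij}$ among them. A \emph{state} consists of heights for the holders, and a division of each $b_j$ among the holders attaining this minimum. The total received by a holder is its \emph{load}. A column with just two studs, for $i$ and $i'$, is specified by its weight and a \emph{threshold} for $\alpha_i-\alpha_{i'}$. It belongs to $i$ below the threshold and to $i'$ above it, and can be shared at the threshold.

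Suppose that we have a bounded family of states in which $X,Y_0,Y_1$ have constant positive loads. They become equilibria of a true problem, with $\zeta=\alpha_S$, as follows. Take these loads as weights, and give $S$ the total weight of the columns. Shift the studs of each column so that its stud for $P$ is $0$ or, if it has none, so that its height stays negative. Raise $X,Y_0,Y_1$ and their studs so that they stay above $S$. Make the missing studs unreachable, and add idle columns. The force on $Q$ is then the weight of $S$ minus its load. So we have a corner wherever two states with the same $\alpha_S$ give different loads to $S$.

\subsubsection*{Step 1: Columns}

Let $K\ge2$, $D_k=(4K)^k$ and $\Lambda=10KD_K$. We take $K^3$ \emph{main columns} $(\tau,\nu)$, where $\tau=1,\ldots,K^2$ is the \emph{block} and $\nu=1,\ldots,K$. Block $\tau$ belongs to the \emph{class} $k=\lceil\tau/K\rceil$. A column of class $k$ has weight $W_k$, where $W_1=1$ and, for $k\ge2$, $W_k$ is the total weight of the main columns of lower classes. The index of $Y$ is read modulo $2$. Column $(\tau,\nu)$ has the studs
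\[
0 \mbox{ for } P \mbox{ and } S,\qquad
-\tau\Lambda-\nu D_k \mbox{ for } Y_\nu,\qquad
-\tau\Lambda-\nu D_k-\delta_{\tau\nu} \mbox{ for } Y_{\nu+1},
\]
where the numbers $\delta_{\tau\nu}\in(D_k,2D_k)$ are all different.

We also take $K^2$ \emph{auxiliary columns} $[k,\nu]$, with $1\le k,\nu\le K$. Column $[k,\nu]$ has weight $W_k$ and the threshold $-\nu D_k$ for $\alpha_X-\alpha_{Y_{\nu+1}}$. It will be used again in every block of class $k$.

\subsubsection*{Step 2: Swings}

Fix a block $\tau$ of class $k\ge2$. Its \emph{swing} $\nu$ consists of the heights
\begin{equation}
\begin{aligned}
\alpha_{Y_\nu}&=-\tau\Lambda-\nu D_k, &\qquad \alpha_{Y_{\nu+1}}&=-\tau\Lambda-\nu D_k+x,\\
\alpha_X&=-\tau\Lambda-2\nu D_k+x, & \alpha_S&=\alpha_X+(3K^2-\tau)\Lambda,
\end{aligned}
\label{swing}
\end{equation}
where $x$ decreases from $D_k/2$ to $-D_k/2$. Since $\alpha_S>0$, the row $S$ holds no main column. Comparison with the studs gives the following.

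\begin{itemize}
\item Main columns after $(\tau,\nu)$, in lexicographic order, belong to $P$. Column $(\tau,\nu)$ can be shared by $P$ and $Y_\nu$. An earlier column $(\tau',\nu')$ of class $k$ belongs to $Y_{\nu'}$, because $|x|<\delta_{\tau'\nu'}$.
\item Each main column of a lower class passes from $Y_\nu$ to $Y_{\nu+1}$, at one of the values $x=\pm\delta_{\tau'\nu'}$. These values are distinct and lie inside the range of $x$.
\item Column $[k,\nu']$ belongs to $X$ if $\nu'<\nu$ and to $Y_{\nu'+1}$ if $\nu'>\nu$. Column $[k,\nu]$ can be shared by $X$ and $Y_{\nu+1}$.
\item The other auxiliary columns keep the same holder throughout the block. Indeed both differences $\alpha_X-\alpha_{Y_i}$ stay in $[-(K+\frac12)D_k,-\frac12D_k]$, which contains none of their thresholds.
\end{itemize}

Let $\theta\in[0,W_k]$ be the weight which $Y_{\nu+1}$ receives from main columns of lower classes. Give the amount $\theta$ of column $(\tau,\nu)$ to $Y_\nu$, and the amount $\theta$ of column $[k,\nu]$ to $X$. The loads of $Y_0$ and $Y_1$ are then independent of $\theta$. Moreover, the division for $\theta=W_k$ in swing $\nu$ is the same as for $\theta=0$ in swing $\nu+1$. So these two loads are constant throughout the block. The load of $X$ varies by $KW_k$.

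\subsubsection*{Step 3: Return trip}

As in \cite{Zad}, we now make the process run backwards. In each state of Step~2, exchange $S$ and $P$, and translate all heights so that $\alpha_P=0$ again. The studs are symmetric in $S$ and $P$, so this gives a state with the same loads on $X,Y_0,Y_1$.

We arrange all the states in \emph{stages}: first the blocks of Step~2 by increasing $\tau$, then their images by decreasing $\tau$. Let $i$ be one of $X,Y_0,Y_1$. In (\ref{swing}), $\alpha_i-\alpha_P$ is within $0.3\Lambda$ of $-\tau\Lambda$, and $\alpha_i-\alpha_S$ is within $0.3\Lambda$ of $-(3K^2-\tau)\Lambda$. In the image the two differences are exchanged. Thus, over the successive stages, $\alpha_i-\alpha_P$ lies in disjoint decreasing intervals, and $\alpha_i-\alpha_S$ in disjoint increasing intervals.

\subsubsection*{Step 4: Equalizing the loads}

In each stage, one of $\alpha_X-\alpha_S$ and $\alpha_X-\alpha_P$ is constant. Add a column of weight $KW_k$ with this constant as threshold, and divide it so that the load of $X$ is constant during the stage. In every other stage this column has a single holder.

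The loads of $X,Y_0,Y_1$ now depend only on the stage. Consider one of these rows $i$, and two consecutive stages. A column whose threshold for $\alpha_i-\alpha_P$ separates the two stages adds its weight to the load of $i$ from the second stage onwards. A column whose threshold for $\alpha_i-\alpha_S$ separates them adds its weight up to and including the first. One column of the appropriate kind cancels the jump of the load between the two stages, and changes no other jump. In this way all three loads become constant.

\subsubsection*{Step 5: Counting}

When a main column of a lower class changes hands, $\theta$ ranges over an interval while the heights stay fixed. The load of $S$ then varies. On the outward trip it does so through the column shared with $X$, and on the return trip through the column $(\tau,\nu)$. The values of $\alpha_S$ at these events are all different, by (\ref{swing}) and because they change sign in the images. The number of corners is therefore at least
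\[
2\sum_{k=2}^K K^2\cdot(k-1)K^2=K^6-K^5 .
\]
There are fewer than $2K^2$ stages, and Step~4 adds at most four columns for each. So $K^3+10K^2$ columns suffice, including an idle one. We can take $K=n^{1/3}-O(1)$, and Lemma~\ref{l:corners} completes the proof.\fin

\section{Dropping rows in any order}
\label{s:stops}

In \cite[Section~7.1]{Hen}, computing time is saved by giving each row its own stop $Q_i$ and dropping the rows one after another. We allow more freedom. There is one tree for $P$ and one for each stop still joined to its row. Before \emph{each cycle}, any of the remaining $Q_i$ may be selected. Its tree descends until one of its rows touches a column of another tree. Steps 2 and 3 are then applied to the path from $Q_i$ to the root of that tree. A stop separated from its row is removed. The run cannot end while some $Q_i$ carries a force.

\begin{theorem}
\label{th:stops}
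For all integers $h\ge1$ and $t\ge2$ there is a problem with $4h-2$ rows and $h(t+5)$ columns, with integer data and positive weights, on which every such run has at least $t^h$ cycles.
\end{theorem}

The problem does not depend on the schedule. For $t=2$ the bound is exponential in $m+n$, even if the stops are selected at random or with knowledge of the solution. The idea is to let the last row, whichever it is, drive a zigzag made of the others.

\medskip\noindent
Proof: (i) \emph{The problem.} Take the machine of Section~\ref{s:zigzag}, with two copies of every row. The copies of $V_0$ are called \emph{relays}, and the other rows \emph{ordinary}. Add a column $G$, with stud $1$ for every row. Insert $G$ in the list (\ref{list}) just after the relays, and assign distinct decreasing powers of two $\omega$ along the new list. Let $H$ be an integer larger than their sum. A column of the list has its number $\omega$ as weight, while row $i$ has weight $H+\omega_i$.

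Each row $i$ receives a \emph{private column} $B_i$ of weight $H$. This column has the stud $T=D+2$ for row $i$, and the stud $2$ for each relay other than $i$. All remaining studs are $-2D$, and one idle column balances the weights. The number of columns is $h(t+1)+(4h-2)+2=h(t+5)$.

(ii) \emph{Until one stop remains.} We claim that the following description holds until only one stop remains, and at that moment.

\begin{itemize}
\item A row on its stop is either at height $c_{\rm sup}$ with no child, or at height $T$ with its private column as only child.
\item Every other row has its private column as only child. If ordinary, it is a child of $G$, at height $1$. If a relay, it is at height $2$, and is a child of the private column of a row still on its stop.
\item All other columns are children of $P$.
\end{itemize}

This is true initially. Suppose that at least two stops remain and that $Q_i$ is selected. The forces are determined by the trees, and there are three cases.

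If row $i$ has no child, it descends to height $T$ and touches $B_i$. The force on $Q_i$ is $H+\omega_i$, and that between $B_i$ and $P$ is at most $H$. So $B_i$ becomes the child of row $i$.

If row $i$ has the child $B_i$, and $B_i$ carries a relay, the descent is zero. Contact is made between such a relay $\rho$ and the private column $B_k$ of another row on its stop. The three odd edges carry, in order, more than $\omega_\rho$, exactly $\omega_\rho$, and more than $\omega_\rho$; the last follows from the choice of $H$. So the relay passes to $B_k$.

If row $i$ has the child $B_i$, and $B_i$ carries no relay, the force on $Q_i$ is $\omega_i$. An ordinary row first touches $G$, at height $1$. A relay first touches the private column of another row on its stop, at height $2$. In both cases the edge from the touched column to its parent carries more than $\omega_i$. So row $i$ leaves its stop. This proves the claim.

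(iii) \emph{The last stop.} A finite run therefore reaches a state where a single stop $Q_i$ remains, at height at least $T$. Define $E$ as before, with a lower constraint on row $i$ only. By the proof of Lemma~\ref{l:corners}, each corner of $E$ below $T$ requires a further cycle.

For $-D\le\zeta\le0$, place row $i$ and its stop at $T-2+\zeta\ge0$, the column $B_i$ at $\zeta-2$, and $G$ at $\zeta-1$. Give the other rows and the columns $B_{l,j}$ the heights (\ref{heights}). For $k\ne i$, put $B_k$ at $\alpha_k-T\le\zeta-2$. All constraints hold. Each relay other than $i$ rests on $B_i$, and $G$ presses against such a relay. Every row of the zigzag has a copy other than $i$, so the remaining rods of the list have supports as in Section~\ref{s:zigzag}.

Let each row $k\ne i$ transmit $H$ to $B_k$, and compute the other forces from the numbers $\omega$ as in Section~\ref{s:zigzag}. The relays transmit less than $H$ to $B_i$, and row $i$ supplies the difference. This is an equilibrium. Since each private column moves with its row, $H$ cancels from the slope of $E$. We find again $t^h-1$ corners, all below $T$. At least one cycle took place in part (ii).\fin

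\section{Final comments}
\label{s:comments}

1. We have not found a closed formula for $Z(m,n)$, and Theorem~\ref{th:fixed} rules out the simplest kind. For even $m\ge4$ the second term has a fractional exponent, so $Z(m,n)$ is not eventually a polynomial in $n$ on any arithmetic progression.

2. In \cite{Hen}, long runs are tentatively attributed to data in geometric progression. With unfavourable choices, ties alone suffice. Consider the assignment problem of size $2k-1$, with unit weights and all $c_{ij}=0$. In $k-1$ cycles, let $k-1$ rows capture one column each. In $k-1$ more, let $k-1$ other columns capture one other row each. If the captured leaves are ignored, what remains is the $k\times k$ problem of Note~(ii) in Section~\ref{s:exact}. The run can thus continue for $Z(k,k)$ cycles, which is exponential in $k$ by Theorem~\ref{th:root}.

3. By Theorem~\ref{th:generic}, no rule for resolving ties can improve the leading term of $Z(3,n)$ or $Z(4,n)$. For fixed $m\ge5$, the zigzag shows that no rule can improve the exponent of $n$ (for even $m$, add the row $U_h$). It remains open whether generic problems reach the leading constants of Theorem~\ref{th:fixed} for these $m$, and whether they reach the square root of Theorem~\ref{th:root} for all shapes.

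\end{document}
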